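# THE PRICE OF ADAPTATION IN RISK SENSITIVE CONTROL OF MARKOV CHAINS WITH SMALL RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with finitely many states and controls is considered, whose transition kernel is an unknown element of a compact set of positive kernels. The criterion is the long run risk sensitive cost, with no conditioning on a learning period. As the risk factor $\gamma$ tends to zero, the least excess over the optimal cost of the true model is shown to be $\gamma^2(G+F)+o(\gamma^2)$. Here $G$ is the value of a linear program of Graves–Lai type, and $F$ is a Fisher information term that appears where optimal controls tie. The lower bound applies to all controls whose excess is $o(\gamma)$. It holds pointwise where the optimal control is unique, and in the local minimax sense at ties that satisfy a smoothness and transversality condition. If all ties are of this kind, one adaptive procedure attains the bound at all parameters simultaneously, and exactly optimal adaptive controls exist for small $\gamma$ if and only if $G+F$ vanishes identically. The estimates hold for every horizon, up to a logarithmic term.

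**AMS Subject Classification:** 93C40, 93E20, 93E35, 90C40, 62C20.

**Key words and phrases:** Adaptive control, risk sensitive control, self-optimizing control, local asymptotic minimax bound, regret.

## 1. INTRODUCTION

Let $(X_n, n\geqslant 0)$ be a controlled Markov chain with a finite state space $E$ and a finite control set $U$. If $X_n=x$ and the control $v_n=v$ is applied, then $X_{n+1}$ has the law $\alpha_{xv}$. The kernel $\alpha$ is unknown and belongs to a given compact set $A$ of kernels with positive entries. An adaptive control $V=(v_n)$ may use the past of the process and an independent randomization, but not $\alpha$. For $c\colon E\times U\to\mathbf R$ and a risk factor $\gamma>0$ let

$$J^\alpha(V)=\limsup_{n\to\infty}\frac1n\log E_x^\alpha\Big[\exp\Big(\gamma\sum_{j=0}^{n-1}c(X_j,v_j)\Big)\Big],\tag{1}$$

and let $\lambda_\alpha$ be the minimum of (1) when $\alpha$ is known. Both quantities are $O(\gamma)$.

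For the average cost, not knowing $\alpha$ costs nothing under broad conditions [11], [13]. Adaptive control for (1) was first studied by Duncan, Pasik-Duncan and Stettner [4], on general state spaces. Their procedures fix a control function after a learning period, and they are almost optimal when the expectation in (1) is conditioned on that period. The conditioning is essential. Every path has positive probability under every $\alpha$, so for (1) itself such a procedure has the cost of the worst control function that it can select.

The following problem is considered here:

*For small $\gamma$, find the least excess $J^\alpha(V)-\lambda_\alpha$ that an adaptive control can achieve, as a function of $\alpha$, and decide when it can be made zero.*

The answer is $\gamma^2\Gamma(\alpha)$ with $\Gamma=G+F$, where $G$ and $F$ are given by (7) and (8). The term $G$ pays for trying nonoptimal controls during a fraction of time of order $\gamma$. The term $F$ pays for deciding between controls whose average costs differ by an amount of order $\gamma$. Thus ignorance of the model enters the cost at the same order as the risk premium.

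Where the average cost optimal control is unique, the result needs no further assumption on $A$. At the other parameters it is a local minimax statement, and it is proved to be sharp under the regularity condition of Section 2. If $A$ is connected, all of its points are regular, and no control function is optimal throughout $A$, then for small $\gamma$ no adaptive control is optimal for all $\alpha$. This is so even if every control identifies the parameter.

The closest earlier results concern the expected regret. Its optimal logarithmic growth is given by a linear program [1], [3], [9], which reflects the closed loop identification problem of [2]. The program for $G$ is a weighted form of that one. Fan and Glynn [6] showed that bandit procedures attaining the logarithmic bound have heavy regret tails, and Simchi-Levi, Zheng and Zhu [15] found the orders of magnitude in the trade-off between the mean and the tail. Work on risk sensitive reinforcement learning, such as [5] and [7], evaluates each learned policy separately. There, as in [4], the errors of learning stay outside the exponential moment.

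Several ideas in the proofs come from elsewhere. Regret is balanced against information as in [8] and [14], and the probability matching step in Proposition 1 is that of Russo and Van Roy [14]. The procedure uses a likelihood that is biased towards low cost, as in [11], and tempered, as in [16]. Choosing the control so that a potential does not increase is in the spirit of [12].

In Section 2 the constants are defined. Section 3 contains the lower bound and Section 4 the adaptive procedure. They are combined in Section 5, where the corresponding result for exponential moments of the classical regret and three examples are also given.

## 2. RISK SENSITIVE CONTROL PROBLEMS WITH A SMALL RISK FACTOR

Let $Z=E\times U$ and $z_j=(X_j,v_j)$. The rows of a kernel $\beta$ are denoted by $\beta_z$, $z\in Z$. The following assumptions are in force throughout:

(A1) $A$ is compact, and $\beta_z(y)\geqslant p_0>0$ for all $\beta\in A$, $z\in Z$, $y\in E$.

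(A2) If $v\ne v'$, then for each $x$ there is a $\beta\in A$ with $\beta_{xv}\neq\beta_{xv'}$.

Assumption (A2) only removes duplicated controls.

A control function $u\colon E\to U$ is identified with its graph in $Z$. Let $\pi^u_\beta$ be the invariant law of $(z_j)$ under $\beta$ and $u$, so that $\pi^u_\beta(z)\geqslant p_0$ for $z\in u$. Put $\ell^u_\beta=\langle\pi^u_\beta,c\rangle$ and $\ell_\beta=\min_u\ell_\beta^u$. Let $h_\beta$ solve the average cost optimality equation, and for $z=(x,v)$ let

$$\Delta_\beta(z)=c(z)+\beta_zh_\beta-h_\beta(x)-\ell_\beta\geqslant0.$$

Then $\langle\pi^u_\beta,\Delta_\beta\rangle=\ell^u_\beta-\ell_\beta$.

Let $\lambda^u_\beta$ be the logarithm of the Perron root of the matrix $e^{\gamma c(x,u(x))}\beta_{x,u(x)}(y)$. For a positive kernel it is known [10] that $\lambda_\beta=\min_u\lambda^u_\beta$ and that the equation

$$e^{\lambda_\beta+\gamma\tilde h_\beta(x)}=\min_{v}e^{\gamma c(x,v)}\sum_y\beta_{xv}(y)e^{\gamma\tilde h_\beta(y)}\tag{2}$$

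has a solution, unique up to an additive constant. A control function is optimal if and only if it attains the minimum at every $x$. Both $h_\beta$ and $\tilde h_\beta$ are taken to vanish at a fixed state. A tilde always indicates dependence on $\gamma\in(0,1]$.

By (2), there are a kernel $\tilde\beta$ and a function $\tilde\Delta_\beta\geqslant0$ such that

$$e^{\gamma c(z)}\beta_z(y)=\exp\big(\lambda_\beta+\gamma\tilde\Delta_\beta(z)+\gamma\tilde h_\beta(x)-\gamma\tilde h_\beta(y)\big)\,\tilde\beta_z(y).\tag{3}$$

For a given control and initial state define

$$\mathscr E_n(\beta)=\log E_x^{\tilde\beta}\Big[\exp\Big(\gamma\sum_{j=0}^{n-1}\tilde\Delta_\beta(z_j)\Big)\Big]\geqslant0.\tag{4}$$

The functions $\tilde h_\beta$ are uniformly bounded (see the proof of Lemma 1). Multiplying (3) along a path therefore gives, uniformly in $n$, $\beta$ and the control,

$$\log E_x^\beta\Big[\exp\Big(\gamma\sum_{j=0}^{n-1}c(z_j)\Big)\Big]=n\lambda_\beta+\mathscr E_n(\beta)+O(\gamma).\tag{5}$$

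In particular, $J^\beta(V)-\lambda_\beta=\limsup_n\mathscr E_n(\beta)/n$.

Let $\mathscr X$ be the space of functions $\chi$ on $Z$ such that $\chi(z)=\chi(z')$ whenever $\beta_z=\beta_{z'}$ for all $\beta\in A$. Let $\mathscr O(\alpha)=\{u\colon\ell^u_\alpha=\ell_\alpha\}$, let $\sigma_\alpha^2(z)$ be the variance of $h_\alpha$ under $\alpha_z$, and let $\tilde\ell^u_\beta=\lambda_\beta^u/\gamma$. The letter $K$ denotes constants that do not depend on $\gamma$ or on the horizon.

**LEMMA 1.** *The following hold uniformly for small $\gamma$.*

(i) *The maps $\beta\mapsto(\tilde\beta-\beta)/\gamma$ and $\beta\mapsto\tilde\Delta_\beta$ are bounded and Lipschitz, and $\tilde\Delta_\beta=\Delta_\beta+O(\gamma)$.*

(ii) *The function $\beta\mapsto\tilde\ell^u_\beta$ depends only on the rows $z\in u$, has bounded second derivatives, and differs from $\ell^u_\beta$ by $O(\gamma)$ in the $C^1$ norm. Moreover,*

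$$\langle\pi^u_\beta,\tilde\Delta_\beta\rangle=(1+O(\gamma))\big(\tilde\ell^u_\beta-\min_w\tilde\ell^w_\beta\big).$$

(iii) *For each $\alpha\in A$ there is a $\kappa\in\mathscr X$, namely $\kappa=\sigma_\alpha^2/2$, such that*

$$\tilde\ell^u_\alpha=\ell_\alpha+\gamma\langle\pi^u_\alpha,\kappa\rangle+O(\gamma^2)\quad\text{for }u\in\mathscr O(\alpha).$$

**Proof.** Let $\beta$ range over the convex set of all kernels with entries at least $p_0$. The Perron root and the normalized Perron vector of a positive matrix are analytic in its entries, and here both equal 1 at $\gamma=0$. Their logarithms divided by $\gamma$ are therefore analytic in $(\beta,\gamma)$ up to $\gamma=0$. At $\gamma=0$ they reduce to $\ell^u_\beta$ and to the solution of the Poisson equation for $u$.

On the closed set of pairs $(\beta,\gamma)$ where $u$ is optimal, $\tilde h_\beta$ coincides with the analytic function belonging to $u$. Hence $\tilde h_\beta$ is a continuous selection from finitely many smooth functions, and so it is Lipschitz in $(\beta,\gamma)$. This gives (i) and the first part of (ii).

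If $P$ is a stochastic matrix with entries bounded below and invariant law $\pi$, then for bounded $a$

$$\log\big(\text{Perron root of }e^{a(x)}P(x,y)\big)=\langle\pi,a\rangle+O(|a|^2).\tag{6}$$

By (3), $\lambda^u_\beta-\lambda_\beta$ is the left-hand side of (6) for $a=\gamma\tilde\Delta_\beta$ and $P=\tilde\beta$, both restricted to $u$. Since $\pi^u_{\tilde\beta}=(1+O(\gamma))\pi_\beta^u$ and $\pi^u_\beta\geqslant p_0$ on $u$, the rest of (ii) follows.

For $u\in\mathscr O(\alpha)$ the matrix defining $\lambda^u_\alpha$ is similar to the one with entries

$$\alpha_z(y)\exp\big(\gamma(\ell_\alpha+h_\alpha(y)-\alpha_zh_\alpha)\big),\qquad z\in u.$$

Its row sums are $\exp(\gamma\ell_\alpha+\gamma^2\sigma^2_\alpha(z)/2+O(\gamma^3))$, and its normalized rows are $\alpha_z+O(\gamma)$. Thus (6) gives (iii). ∎

Now fix $\alpha\in A$. Let $Z_0=\{z\colon\Delta_\alpha(z)=0\}$ and $Z_1=Z\setminus Z_0$. Then $u\in\mathscr O(\alpha)$ if and only if $u\subset Z_0$. The point $\alpha$ is called a *switching point* if $\mathscr O(\alpha)$ has more than one element. The switching points form a closed set.

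**The constant $G$.** The models that optimal controls cannot distinguish from $\alpha$ form the set

$$B(\alpha)=\{\beta\in A\colon\beta_z=\alpha_z\text{ for all }z\in Z_0\}.$$

With KL denoting relative entropy, define

$$G(\alpha)=\inf\Big\{\sum_{z\in Z_1}\eta_z\Delta_\alpha(z)\colon\ \eta\geqslant0,\ \sum_{z\in Z_1}\eta_z\mathrm{KL}(\alpha_z\|\beta_z)\geqslant\ell_\alpha-\ell_\beta\ \text{ for all }\beta\in B(\alpha)\Big\}.\tag{7}$$

In the Graves–Lai program the right-hand side of the constraint is 1 whenever $\ell_\beta<\ell_\alpha$.

**The constant $F$.** For an array $d=(d_z(y))$ with zero row sums and for $u\in\mathscr O(\alpha)$ let

$$g_u(d)=\sum_z\pi_\alpha^u(z)\sum_yd_z(y)h_\alpha(y),\qquad\|d\|_u^2=\sum_z\pi^u_\alpha(z)\sum_y\frac{d_z(y)^2}{\alpha_z(y)}.$$

Thus $g_u$ is the derivative of $\beta\mapsto\ell^u_\beta$ at $\alpha$, and $\|\cdot\|_u^2$ is the Fisher information per step under $u$. For a probability vector $t$ on $\mathscr O(\alpha)$, let $g_t$, $\|\cdot\|_t^2$ and $\pi^t_\alpha$ denote the corresponding averages.

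The set $A$ is said to be *smooth at* $\alpha$ if it has a chart of the following kind. There are a convex set $\Theta\ni0$ spanning $\mathbf R^k$ and a kernel valued $C^2$ map $f$ on a neighbourhood of $\Theta$, with $f(0)=\alpha$ and $f'(0)$ injective. The map $f$ takes $\Theta$ homeomorphically onto a neighbourhood of $\alpha$ in $A$, and either

(a) $f$ is affine, or

(b) $\|\cdot\|_u$ is a norm on the range of $f'(0)$ for each $u\in\mathscr O(\alpha)$.

In this case let $T_\alpha$ be the range of $f'(0)$, and let $C_\alpha$ be the convex cone generated by $f'(0)\Theta$. If $A$ is not smooth at $\alpha$, let $T_\alpha$ consist of all arrays with zero row sums. Define

$$F(\alpha)=\sup_tF_t,\qquad F_t=\sum_{w\colon t_w>0}t_w\sup_{d\in T_\alpha}\Big[(g_t-g_w)(d)-\tfrac12\|d\|_t^2\Big],\tag{8}$$

and $\Gamma=G+F$. If the information matrix $I_t$ of $\|\cdot\|_t^2$ on $T_\alpha$ is invertible, then $F_t=\frac12\operatorname{tr}(I_t^{-1}\operatorname{Cov}_t g)$.

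**Regular points.** Every point that is not a switching point is called *regular*. A switching point $\alpha$ is *regular* if $A$ is smooth at $\alpha$ and the following transversality condition holds:

(T) For each $\chi\in\mathscr X$ there is a $d\in C_\alpha$ such that $\langle\pi^u_\alpha,\chi\rangle+g_u(d)$ does not depend on $u\in\mathscr O(\alpha)$.

Condition (T) says that a tie broken by a small change of the cost can be restored, to first order, by moving the parameter.

**LEMMA 2.** (i) *The functions $F$ and $G$ are nonnegative and bounded on $A$.*

(ii) *The infimum in (7) is attained. It equals the supremum of $\sum_is_i(\ell_\alpha-\ell_{\beta_i})$ over the finite families $s_i\geqslant0$, $\beta_i\in B(\alpha)$ such that*

$$\sum_is_i\mathrm{KL}(\alpha_z\|\beta_{i,z})<\Delta_\alpha(z)\quad\text{for }z\in Z_1.\tag{9}$$

*In particular, $G(\alpha)>0$ if and only if $\ell_\beta<\ell_\alpha$ for some $\beta\in B(\alpha)$.*

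(iii) *For regular $\alpha$, $F(\alpha)>0$ if and only if $\alpha$ is a switching point.*

**Proof.** (i) Let $H$ bound the oscillation of all the $h_\alpha$. Then $|g_t(d)|\leqslant H\|d\|_t$ and $|g_w(d)|\leqslant H\|d\|_t/\sqrt{t_w}$. Each term of the sum in (8) is therefore at most $2H^2$.

If $\beta\in B(\alpha)$ and $u\in\mathscr O(\beta)$, then Pinsker's inequality gives

$$\ell_\alpha-\ell_\beta=\sum_{z\in Z_1}\pi^u_\beta(z)\big[(\alpha_z-\beta_z)h_\alpha-\Delta_\alpha(z)\big]\leqslant\sum_{z\in Z_1}\frac{H^2}{4\Delta_\alpha(z)}\mathrm{KL}(\alpha_z\|\beta_z).$$

Hence $G\leqslant|Z|H^2/4$.

(ii) Let $G'$ be the supremum. Clearly $G'\leqslant G(\alpha)$. The finitely many constraints (9) hold for $s=0$, so the Lagrange multiplier theorem gives an $\eta\geqslant0$ such that

$$\sum_is_i\Big[\ell_\alpha-\ell_{\beta_i}-\sum_z\eta_z\mathrm{KL}(\alpha_z\|\beta_{i,z})\Big]+\sum_z\eta_z\Delta_\alpha(z)\leqslant G'$$

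for all finite families $s_i\geqslant0$, $\beta_i\in B(\alpha)$. Thus $\eta$ is feasible in (7) and has value at most $G'$.

(iii) If $\mathscr O(\alpha)$ is a singleton, then $F(\alpha)=0$. Otherwise choose $u,w\in\mathscr O(\alpha)$ that differ at exactly one state $x$. Suppose that $\pi_\alpha^u$ and $\pi_\alpha^w$ agree on $\mathscr X$. The functions $\chi(z)=\alpha_z(y)$ then show that they have the same marginal on $E$. By (A2), some $\chi\in\mathscr X$ separates $(x,u(x))$ from $(x,w(x))$, which is a contradiction. Hence (T) gives a $d\in T_\alpha$ with $g_u(d)\neq g_w(d)$, and $F_t>0$ for $t_u=t_w=1/2$. ∎

## 3. A LOWER BOUND FOR ALL ADAPTIVE CONTROLS

The lower bound uses two kinds of alternatives together. Some lie at distance $O(\gamma)$ from $\alpha$ and have weights of order one. The others lie at a fixed distance and have weights of order $\gamma$.

**THEOREM 1.** *Let $\alpha$ be regular and $\varepsilon>0$. There are constants $R$ and $K$ and a finite family $s_i\geqslant0$, $\beta_i\in A$ with the following property. For each sufficiently small $\gamma$ there is a finitely supported probability measure $\nu_\gamma$ on $\{\beta\in A\colon|\beta-\alpha|\leqslant R\gamma\}$ such that, for every adaptive control, initial state and $n$,*

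$$\int\mathscr E_n\,d\nu_\gamma+\gamma\sum_is_i\mathscr E_n(\beta_i)\geqslant n\gamma^2(\Gamma(\alpha)-\varepsilon)-K\gamma.\tag{10}$$

*If $\alpha$ is not a switching point, then $\nu_\gamma=\delta_\alpha$.*

**Proof.** Choose $t$, and a family $(s_i,\beta_i)$ as in Lemma 2(ii), so that

$$F_t+\sum_is_i(\ell_\alpha-\ell_{\beta_i})>\Gamma(\alpha)-\varepsilon/2.$$

Below, $w$ runs over the support of $t$. The functionals $g_t-g_w$ vanish on the null space of $\|\cdot\|_t$ in $T_\alpha$. Let $\xi_w$ be the maximizer in (8) that lies in a fixed complement of this null space. It depends linearly on $g_t-g_w$. Put

$$b(z)=\frac12\sum_wt_w\sum_y\frac{\xi_{w,z}(y)^2}{\alpha_z(y)}.$$

Then $b\in\mathscr X$ and

$$\sum_wt_w\xi_w=0,\qquad\sum_wt_w(g_t-g_w)(\xi_w)=2F_t,\qquad\langle\pi^t_\alpha,b\rangle=F_t.\tag{11}$$

Suppose that $\alpha$ is a switching point. We first find $m\in T_\alpha$ such that $m+\xi_w\in C_\alpha$ for all $w$ and

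$$e_u:=\langle\pi_\alpha^u,\kappa-b\rangle+g_u(m)\quad\text{does not depend on }u\in\mathscr O(\alpha).\tag{12}$$

Consider functions on $\mathscr O(\alpha)$ modulo constants, and let $Y$ be the space of the functions $u\mapsto\langle\pi^u_\alpha,\chi\rangle$, $\chi\in\mathscr X$. The linear map $d\mapsto(g_u(d))_u$ takes $T_\alpha$ into $Y$, and by (T) it takes $C_\alpha$ onto $Y$. It therefore takes the interior of $C_\alpha$ in $T_\alpha$ onto $Y$, so some interior point $d_0$ is mapped to zero. A solution of (12) plus a large multiple of $d_0$ is the required $m$.

The chart $f$ now gives points

$$\alpha_w=\alpha+\gamma(m+\xi_w)+O(\gamma^2)\in A.$$

If $\alpha$ is not a switching point, take $m=0$ and $\alpha_w=\alpha$. In both cases let

$$\nu_\gamma=\sum_wt_w\delta_{\alpha_w},\qquad\mu=\nu_\gamma+\gamma\sum_is_i\delta_{\beta_i},\qquad q=\tilde\alpha+\gamma m,$$

$$\psi(z)=\int\big[\gamma\tilde\Delta_\beta(z)-\mathrm{KL}(q_z\|\tilde\beta_z)\big]\mu(d\beta).$$

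For small $\gamma$ the array $q$ is a positive kernel. By Lemma 1(i), $\tilde\alpha_w=q+\gamma\xi_w+O(\gamma^2)$.

For $z\in Z_1$ it follows from (9) that

$$\psi(z)=\gamma\Big[\Delta_\alpha(z)-\sum_is_i\mathrm{KL}(\alpha_z\|\beta_{i,z})\Big]+O(\gamma^2)\geqslant\gamma/K.$$

For $z\in Z_0$ we have $\tilde\Delta_{\alpha_w}(z)=O(\gamma)$ and $\mathrm{KL}(q_z\|\tilde\beta_{i,z})=O(\gamma^2)$. Hence

$$\psi(z)=\gamma\sum_wt_w\tilde\Delta_{\alpha_w}(z)+\gamma^2\sum_is_i\Delta_{\beta_i}(z)-\gamma^2b(z)+O(\gamma^3),\tag{13}$$

which is $O(\gamma^2)$. Consequently $\langle\pi^u_q,\psi\rangle\geqslant\gamma/K$ for $u\notin\mathscr O(\alpha)$.

Let $u\in\mathscr O(\alpha)$. The laws $\pi_q^u$, $\pi^u_{\alpha_w}$ and $\pi^u_\alpha=\pi^u_{\beta_i}$ differ by $O(\gamma)$, and $\langle\pi_\alpha^u,\Delta_{\beta_i}\rangle=\ell_\alpha-\ell_{\beta_i}$. By Lemma 1(ii) and (iii),

$$\langle\pi^u_q,\tilde\Delta_{\alpha_w}\rangle\geqslant\tilde\ell^u_{\alpha_w}-\tilde\ell^w_{\alpha_w}-O(\gamma^2)=\gamma\big[\langle\pi_\alpha^u-\pi_\alpha^w,\kappa\rangle+(g_u-g_w)(m+\xi_w)\big]-O(\gamma^2).$$

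Substituting this in (13) and using (11), we obtain

$$\gamma^{-2}\langle\pi^u_q,\psi\rangle\geqslant e_u-\sum_wt_we_w+F_t+\sum_is_i(\ell_\alpha-\ell_{\beta_i})-O(\gamma).$$

The first two terms cancel by (12). Thus for small $\gamma$

$$\min_u\langle\pi^u_q,\psi\rangle\geqslant\gamma^2(\Gamma(\alpha)-\varepsilon).\tag{14}$$

For any adaptive control, a change of measure from $\tilde\beta$ to $q$ and Jensen's inequality give

$$\mathscr E_n(\beta)\geqslant E^q_x\sum_{j=0}^{n-1}\big[\gamma\tilde\Delta_\beta(z_j)-\mathrm{KL}(q_{z_j}\|\tilde\beta_{z_j})\big].$$

After integration with respect to $\mu$, the right-hand side becomes $E_x^q\sum_{j<n}\psi(z_j)$. The average cost optimality equation for the kernel $q$ and the cost $\psi$ has a solution with oscillation at most $K\max|\psi|=O(\gamma)$. Hence this expectation is at least $n\min_u\langle\pi^u_q,\psi\rangle-K\gamma$, and (10) follows from (14). ∎

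## 4. ADAPTIVE CONTROL WITH A TEMPERED LIKELIHOOD

It is shown first that no distribution of alternatives concentrating at $\alpha$ is worse than the one used in Section 3. For a probability measure $\mu$ on $A$ put $\bar\Delta(z)=\int\tilde\Delta_\beta(z)\,\mu(d\beta)$. Define a kernel $q$ and numbers $i(z)$ by

$$\exp\int\log\tilde\beta_z(y)\,\mu(d\beta)=e^{-i(z)}q_z(y).\tag{15}$$

Then

$$i(z)=\int\mathrm{KL}(q_z\|\tilde\beta_z)\,\mu(d\beta)=\min_p\int\mathrm{KL}(p\|\tilde\beta_z)\,\mu(d\beta).\tag{16}$$

For $\alpha\in A$ and $\theta\geqslant1$ let

$$\Psi(\mu,u)=\langle\pi_\alpha^u,\ \theta\gamma\bar\Delta-i\rangle.$$

The following condition describes the case in which adaptation is free:

(B) There are no switching points, and $G\equiv0$.

**PROPOSITION 1.** *Fix $\alpha\in A$ and $\theta\geqslant1$. Along any sequence of pairs $(\gamma,\mu)$ such that $\gamma\to0$ and $\mu\to\delta_\alpha$ weakly,*

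$$\limsup\gamma^{-2}\min_u\Psi(\mu,u)\leqslant\theta^2\Gamma(\alpha).$$

*If (B) holds, then $\min_u\Psi(\mu,u)\leqslant0$ eventually.*

**Proof.** Note that $q\to\alpha$ and $\bar\Delta\to\Delta_\alpha$. For the first assertion it may be assumed that $\min_u\Psi(\mu,u)\geqslant0$ along the sequence. Then $i(z)\leqslant K\gamma$ for all $z$.

Fix a small $r>0$ and let $D=\{\beta\in A\colon|\beta-\alpha|\leqslant r\}$. By (16) and Pinsker's inequality, eventually

$$\mu(D^c)\leqslant K\gamma/r^2.\tag{17}$$

In this proof $K$ does not depend on $r$.

Let $W(\beta)$ be the first minimizer of $w\mapsto\tilde\ell^w_\beta$ in a fixed ordering. Eventually $W(\beta)\in\mathscr O(\alpha)$ for all $\beta\in D$. Let $t$ be the law of $W$ under $\mu(\cdot\mid D)$. By (16),

$$\sum_wt_w\Psi(\mu,w)=\int\big\langle\pi^t_\alpha,\ \theta\gamma\tilde\Delta_\beta-\mathrm{KL}(q_\cdot\|\tilde\beta_\cdot)\big\rangle\,\mu(d\beta).\tag{18}$$

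The integrals over $D$ and $D^c$ are estimated separately.

*The integral over $D$.* There is a map $d\colon D\to T_\alpha$ such that, for $\beta,\beta'\in D$ and $w\in\mathscr O(\alpha)$,

$$\|\beta'-\beta-(d(\beta')-d(\beta))\|_w\leqslant Kr\|d(\beta')-d(\beta)\|_w.\tag{19}$$

Indeed, in case (b) take $d=f'(0)f^{-1}$, and in all other cases take $d(\beta)=\beta-\alpha$.

Let $\beta,\beta'$ be independent with law $\mu(\cdot\mid D)$, and let $\mathbb E$ denote the corresponding expectation. Write $W=W(\beta)$, $d=d(\beta)$, $d'=d(\beta')$ and

$$\zeta^2=\mathbb E\|d-\mathbb Ed\|_t^2=\tfrac12\mathbb E\|d'-d\|_t^2.$$

By Lemma 1(ii), the mean value theorem and (19), eventually

$$\mathbb E\langle\pi^t_\alpha,\tilde\Delta_\beta\rangle\leqslant(1+Kr)\,\mathbb E\big[\tilde\ell^W_{\beta'}-\tilde\ell^W_\beta\big]\leqslant(1+Kr)\,\mathbb E\big[g_W(d'-d)+Kr\|d'-d\|_W\big].$$

By (8), for every $s>0$,

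$$\mathbb E\,g_W(d'-d)=\mathbb E\,(g_t-g_W)(d-\mathbb Ed)\leqslant sF(\alpha)+\zeta^2/(2s).$$

This term is therefore at most $\zeta\sqrt{2F(\alpha)}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|d'-d\|_W\leqslant\sum_w\big(t_w\,\mathbb E\|d'-d\|_w^2\big)^{1/2}\leqslant K\zeta.$$

These bounds are uniform in $t$, even if some of its components tend to zero. Hence

$$\mathbb E\langle\pi^t_\alpha,\tilde\Delta_\beta\rangle\leqslant\big(\sqrt{2F(\alpha)}+Kr\big)\zeta.\tag{20}$$

By Lemma 1(i), the standard deviation of $\tilde\beta-\beta$ is $o(\gamma)$. The quadratic expansion of relative entropy and (19) give

$$\mathbb E\langle\pi^t_\alpha,\mathrm{KL}(q_\cdot\|\tilde\beta_\cdot)\rangle\geqslant\frac{1-Kr}2\,\mathbb E\|\tilde\beta-\mathbb E\tilde\beta\|_t^2\geqslant\frac{1-Kr}2\big(\zeta-o(\gamma)\big)_+^2,\tag{21}$$

with a larger $K$ in the last expression. Combining (20) and (21) and maximizing over $\zeta$, we find that the integral over $D$ in (18) is at most

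$$\gamma^2\big(\theta^2F(\alpha)+Kr+o(1)\big).\tag{22}$$

*The integral over $D^c$.* Let $(\eta_z,z\in Z_1)$ be optimal in (7), and let $\varepsilon>0$. For $\beta\in B(\alpha)$ and $w\in\mathscr O(\alpha)$ we have $\langle\pi^w_\alpha,\Delta_\beta\rangle=\ell_\alpha-\ell_\beta$. By compactness, the numbers $\eta_z$ for $z\in Z_0$ can therefore be chosen so large that

$$\max_{w\in\mathscr O(\alpha)}\langle\pi^w_\alpha,\Delta_\beta\rangle\leqslant\varepsilon+\sum_{z\in Z}\eta_z\mathrm{KL}(\alpha_z\|\beta_z)\quad\text{for all }\beta\in A.$$

Up to a uniform $o(1)$, the same inequality holds with $\tilde\Delta_\beta$ and $\mathrm{KL}(q_z\|\tilde\beta_z)$. By (16) and (17), the integral over $D^c$ in (18) is at most

$$\theta\gamma\sum_z\eta_zi(z)+K\gamma^2(\varepsilon+o(1))/r^2.\tag{23}$$

*Exploration.* For $z\in Z$ choose a control function $u_z$ with $z\in u_z\subset Z_0\cup\{z\}$. Then

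$$\Psi(\mu,u_z)\leqslant\pi_\alpha^{u_z}(z)\big[\theta\gamma\Delta_\alpha(z)-i(z)\big]+o(\gamma).$$

Add these inequalities to (18) with the weights $\theta\gamma\eta_z/\pi^{u_z}_\alpha(z)$. The first term of (23) cancels. Since the total weight is at least one and $\min_u\Psi(\mu,u)\geqslant0$,

$$\gamma^{-2}\min_u\Psi(\mu,u)\leqslant\theta^2F(\alpha)+\theta^2G(\alpha)+Kr+K\varepsilon/r^2+o(1).$$

Letting $\varepsilon\to0$ and then $r\to0$ proves the first assertion.

Now assume (B), and let $\mathscr O(\alpha)=\{u\}$. The set $A_u=\{\beta\in A\colon\mathscr O(\beta)=\{u\}\}$ and its complement in $A$ are both compact. For small $\gamma$, Lemma 1(ii) shows that $\tilde\Delta_\beta=0$ on $u$ for all $\beta\in A_u$. Since $G(\alpha)=0$, the set $A\setminus A_u$ does not meet $B(\alpha)$. On this set $\langle\pi^u_\alpha,\mathrm{KL}(q_\cdot\|\tilde\beta_\cdot)\rangle$ is therefore eventually bounded away from zero. Thus, for $t=\delta_u$, the integrand in (18) is eventually nonpositive on all of $A$. ∎

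Let $\varphi$ be a Lipschitz function on $A$ such that

$$\inf_A(\varphi-\Gamma)>0,\qquad\text{or}\qquad\varphi\equiv0\text{ and (B) holds}.\tag{24}$$

The adaptive procedure has four steps.

1. Fix a probability measure $\rho$ on $A$ such that $\rho\{\beta\colon|\beta-\alpha|\leqslant r\}\geqslant r^K/K$ for all $\alpha\in A$ and $r\in(0,1]$.

2. Fix a block length $N\geqslant2$ and a number $\tau\in(0,1]$. For a control function $u$ and a path $\omega=(x_0,\ldots,x_N)$, with $z_j=(x_j,u(x_j))$, let

$$Q_\beta(u,\omega)=e^{-N\gamma^2\varphi(\beta)}\prod_{j=0}^{N-1}e^{\gamma\tilde\Delta_\beta(z_j)}\tilde\beta_{z_j}(x_{j+1}),$$

$$S(\mu,x,u)=\sum_{\omega\colon x_0=x}\Big(\int Q_\beta(u,\omega)^\tau\,\mu(d\beta)\Big)^{1/\tau}.$$

3. At time $kN$ let $L_k(\beta)$ be the product of the factors $Q_\beta$ over the $k$ completed blocks. Form the probability measure $\mu_k$ proportional to $L_k(\beta)^\tau\rho(d\beta)$.

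4. Choose the first control function $u$ with $S(\mu_k,X_{kN},u)\leqslant1$, and use it for the next $N$ units of time.

By (3), $L_k(\beta)$ is the likelihood of $\beta$ multiplied by $\exp(-kN(\lambda_\beta+\gamma^2\varphi(\beta)))$, apart from a factor $e^{O(\gamma)}$ and a factor independent of $\beta$. The procedure is not randomized and does not use the horizon.

**PROPOSITION 2.** *If (24) holds, then there are $N$, $\tau$ and $\gamma_0>0$ such that steps 1–4 can be carried out for every $\gamma\leqslant\gamma_0$.*

**Proof.** For step 1, mix the uniform laws on minimal $2^{-j}$-nets of $A$ with the weights $2^{-j}$, $j\geqslant1$. It remains to show that $\min_uS(\mu,x,u)\leqslant1$ for all $\mu$ and $x$.

Choose $\varepsilon\in(0,1)$ and put $\theta=(1+\varepsilon)^3/(1-\varepsilon)^3$. In the first case of (24), take $\varepsilon$ so small that $\theta^2\Gamma<\varphi$ on $A$. This is possible because $\Gamma$ is bounded.

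By (A1), the expected number of visits to $z\in u$ in $N$ steps under $\alpha$ and $u$ is $N\pi^u_\alpha(z)+O(1)$, uniformly in $\alpha$ and the initial state. Fix $N$ so that the relative error is at most $\varepsilon/2$.

Regard $Y=\log Q_\beta(u,\omega)$ as a random variable under $\mu$. It is bounded by a constant depending on $N$, so

$$\Big(\int e^{\tau Y}d\mu\Big)^{1/\tau}\leqslant\exp\Big(\int Yd\mu+K_N\tau\operatorname{Var}Y\Big).$$

By (16) and Pinsker's inequality, $\operatorname{Var}\log\tilde\beta_z(y)\leqslant Ki(z)$. Also $\operatorname{Var}\tilde\Delta_\beta(z)\leqslant K\bar\Delta(z)$. Hence

$$\operatorname{Var}Y\leqslant K_N\Big(\sum_{j<N}\big[i(z_j)+\gamma\bar\Delta(z_j)\big]+\gamma^4\operatorname{Var}\varphi\Big).$$

Fix $\tau\leqslant\varepsilon/K_N^2$. Using (15), we obtain

$$S(\mu,x,u)\leqslant e^{-N\gamma^2\int\varphi\,d\mu+\gamma^4\operatorname{Var}\varphi}\,E_x^{q,u}\exp\sum_{j<N}\big[(1+\varepsilon)\gamma\bar\Delta(z_j)-(1-\varepsilon)i(z_j)\big].\tag{25}$$

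Suppose that $\min_uS(\mu,x,u)>1$ along a sequence of triples $(\gamma,\mu,x)$ with $\gamma\to0$. Passing to a subsequence, assume that $\mu$ converges weakly.

If the limit is not a point mass, then by (16) there is a $z$ for which $i(z)$ stays bounded away from zero. Take $u\ni z$. The entries of $q$ are bounded below, so $z_1=z$ with probability bounded below. The upper limit of the right-hand side of (25) is then less than one, which is a contradiction.

If the limit is $\delta_\alpha$, then $q\to\alpha$ and $i\to0$. For nonnegative $a,a'$ tending to zero, eventually $e^{a-a'}\leqslant1+(1+\varepsilon)a-(1-\varepsilon)a'$. By the choice of $N$, the expectation in (25) is therefore eventually at most

$$1+N\big\langle\pi^u_\alpha,\ (1+\varepsilon)^3\gamma\bar\Delta-(1-\varepsilon)^3i\big\rangle=1+N(1-\varepsilon)^3\Psi(\mu,u).$$

In the first case of (24), Proposition 1 gives

$$\min_u\log S(\mu,x,u)\leqslant N\gamma^2\big(\theta^2\Gamma(\alpha)-\varphi(\alpha)+o(1)\big)<0.$$

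In the second case it gives $\min_uS(\mu,x,u)\leqslant1$ directly. Both are contradictions. ∎

**THEOREM 2.** *Let $\varphi$ be Lipschitz and satisfy (24). There are $K$ and $\gamma_0>0$ such that, for $\gamma\leqslant\gamma_0$, the procedure of steps 1–4 satisfies*

$$\mathscr E_n(\alpha)\leqslant n\gamma^2\varphi(\alpha)+K\log(n+1)\tag{26}$$

*for all $\alpha\in A$, all initial states and all $n\geqslant1$. No regularity of the switching points is required.*

**Proof.** For a path of length $n=kN$ let $M_k=(\int L_k^\tau\,d\rho)^{1/\tau}$. The sum of $M_{k+1}$ over all continuations of this path is $M_kS(\mu_k,X_{kN},u)\leqslant M_k$. Hence the sum of $M_k$ over all paths is at most one.

By Lemma 1(i), $\log L_k$ is Lipschitz in $\beta$ with constant $Kn$. Restricting the integral to the ball of radius $1/n$ about $\alpha$ gives $L_k(\alpha)\leqslant(n+1)^KM_k$. The sum of $L_k(\alpha)$ over all paths equals $\exp(\mathscr E_n(\alpha)-n\gamma^2\varphi(\alpha))$. This proves (26) for multiples of $N$. The general case follows because $\mathscr E_n$ is nondecreasing in $n$. ∎

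## 5. THE PRICE OF ADAPTATION

A family $(V^\gamma)$ of adaptive controls is called *consistent* if $J^\beta(V^\gamma)-\lambda_\beta=o(\gamma)$ for each $\beta\in A$. Equivalently, $J^\beta(V^\gamma)/\gamma$ tends to the optimal average cost $\ell_\beta$. The main result is the following.

**THEOREM 3.** *Assume (A1) and (A2).*

(i) *For every consistent family and every regular $\alpha$,*

$$\lim_{R\to\infty}\ \liminf_{\gamma\to0}\ \sup_{\beta\in A,\ |\beta-\alpha|\leqslant R\gamma}\frac{J^\beta(V^\gamma)-\lambda_\beta}{\gamma^2}\geqslant\Gamma(\alpha).$$

*If $\alpha$ is not a switching point, then $\liminf_{\gamma\to0}\gamma^{-2}(J^\alpha(V^\gamma)-\lambda_\alpha)\geqslant G(\alpha)$.*

(ii) *There is one consistent family such that*

$$\limsup_{\gamma\to0,\ \beta\to\alpha}\frac{J^\beta(V^\gamma)-\lambda_\beta}{\gamma^2}\leqslant\Gamma(\alpha)$$

*at every $\alpha$ that has a neighbourhood consisting of regular points. This includes every $\alpha$ that is not a switching point.*

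(iii) *If all points of $A$ are regular, then*

$$\inf_V\sup_{\alpha\in A}\big(J^\alpha(V)-\lambda_\alpha\big)=\gamma^2\big(\max_A\Gamma+o(1)\big).$$

*Moreover, in this case, whenever $\gamma\to0$ and $n\gamma^2/\log(n+1)\to\infty$,*

$$\inf_V\sup_{\alpha\in A}\Big(\log E_x^\alpha\Big[\exp\Big(\gamma\sum_{j<n}c(z_j)\Big)\Big]-n\lambda_\alpha\Big)=n\gamma^2\big(\max_A\Gamma+o(1)\big).$$

**Proof.** (i) Divide (10) by $n$ and let $n\to\infty$. By consistency, the terms containing the $\beta_i$ contribute $o(\gamma^2)$.

(ii) We first show that if $\alpha_k\to\alpha$ and the $\alpha_k$ are regular, then

$$\limsup_k\Gamma(\alpha_k)\leqslant\Gamma(\alpha).\tag{27}$$

Apply the construction of Theorem 1 at $\alpha_k$ with $\varepsilon=1/k$. Take $\gamma=\gamma_k\to0$ so small that (14) holds, the masses of the measures $\mu$ tend to one, their normalizations $\bar\mu_k$ tend to $\delta_\alpha$, and the kernels $q$ of that construction tend to $\alpha$.

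For $\theta>1$, the ratios $\pi^u_q/\pi^u_\alpha$ on $u$ eventually lie between $\theta^{-1/2}$ and $\theta^{1/2}$. By (14) and the minimum property in (16),

$$\gamma_k^2\big(\Gamma(\alpha_k)-o(1)\big)\leqslant\theta^{-1/2}\min_u\Psi(\bar\mu_k,u).$$

Proposition 1, with $\theta\downarrow1$, gives (27).

Now let $\varphi_k(\alpha)=1/k+\sup_{\beta\in A}[\Gamma(\beta)-k|\alpha-\beta|]$. These functions are Lipschitz and satisfy (24). They decrease to the upper semicontinuous envelope of $\Gamma$, which by (27) equals $\Gamma$ at the points in question. Let $V^\gamma$ be the procedure of Theorem 2 for $\varphi_{k(\gamma)}$, where $k(\gamma)\to\infty$ slowly enough for that theorem to apply. For each fixed $k$ and all small $\gamma$ we then have $J^\beta(V^\gamma)-\lambda_\beta\leqslant\gamma^2\varphi_k(\beta)$ on $A$. This proves (ii).

(iii) By (27), $\Gamma$ attains its maximum. Apply Theorem 1 at a maximizer and Theorem 2 with $\varphi\equiv\max\Gamma+\varepsilon$, and use (5). ∎

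**Remark.** If $\mathscr O(\alpha)=\{u\}$, then Theorem 3 and Lemma 1(iii) show that the best consistent family has the normalized cost

$$J^\alpha(V^\gamma)/\gamma=\ell_\alpha+\gamma\Big(\tfrac12\langle\pi^u_\alpha,\sigma^2_\alpha\rangle+G(\alpha)\Big)+o(\gamma).$$

The usual mean–variance expansion thus acquires a second term of the same order as the variance.

**COROLLARY 1.** *Suppose that all points of $A$ are regular. Then (B) is equivalent to $\Gamma\equiv0$, and the following alternative holds.*

(i) *If (B) holds, then for every sufficiently small $\gamma$ there is an adaptive control with $J^\alpha(V)=\lambda_\alpha$ for all $\alpha\in A$.*

(ii) *If (B) fails, then for every sufficiently small $\gamma$ there is no such control.*

*If $A$ is connected, then (i) can occur only when one control function is average cost optimal for all $\alpha\in A$.*

**Proof.** The equivalence follows from Lemma 2(iii). Assertion (i) is Theorem 2 with $\varphi\equiv0$, and (ii) follows from Theorem 3(iii). Under (B), the sets $A_u$ form a finite partition of $A$ into closed sets, which gives the last assertion. ∎

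The same constant governs the regret of the average cost problem, measured as in [3] by $\mathscr R_n^\beta=\sum_{j<n}\Delta_\beta(z_j)$.

**COROLLARY 2.** *Theorems 1 and 2 remain true with $\log E_x^\beta\exp(\gamma\mathscr R_n^\beta)$ in place of $\mathscr E_n(\beta)$, if the tildes are omitted in the procedure. In particular, if all points of $A$ are regular, $\gamma\to0$ and $n\gamma^2/\log(n+1)\to\infty$, then*

$$\inf_V\sup_{\alpha\in A}\log E_x^\alpha\exp(\gamma\mathscr R_n^\alpha)=n\gamma^2\big(\max_A\Gamma+o(1)\big).$$

**Proof.** The proofs of the two theorems use only the definition (4), the inequality $\tilde\Delta_\beta\geqslant0$ and the properties in Lemma 1. These properties also hold for $\tilde\beta=\beta$, $\tilde\Delta_\beta=\Delta_\beta$, $\tilde\ell^u_\beta=\ell^u_\beta$ and $\kappa=0$. ∎

**Example 1 (a scalar identifiable parameter).** Let $A$ be a $C^2$ arc. Suppose that every control function identifies the parameter and has positive Fisher information. Then $B(\alpha)=\{\alpha\}$ and $G\equiv0$.

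At an interior point $\alpha$, let exactly two control functions be optimal, with Fisher informations $I_1,I_2$ and with derivatives $g_1\ne g_2$ of their average costs. Then $\alpha$ is regular and

$$\Gamma(\alpha)=\max_{0\leqslant t\leqslant1}\frac{t(1-t)(g_1-g_2)^2}{2(tI_1+(1-t)I_2)}=\frac{(g_1-g_2)^2}{2(\sqrt{I_1}+\sqrt{I_2})^2}>0.$$

Thus identifiability, which suffices for optimal adaptive control under the average cost [13], does not suffice for any small $\gamma>0$.

**Example 2 (a completely unknown kernel).** Let $\alpha$ be an interior point of $A$ in the set of all kernels, and let $h_\alpha$ be nonconstant. The numbers $\sum_yd_z(y)h_\alpha(y)$ can then be prescribed freely, so $\alpha$ is regular. Maximizing row by row in (8) gives

$$F(\alpha)=\frac12\sup_t\sum_{z\colon\pi^t_\alpha(z)>0}\sigma_\alpha^2(z)\,\frac{\sum_wt_w\big(\pi^w_\alpha(z)-\pi^t_\alpha(z)\big)^2}{\pi^t_\alpha(z)}.$$

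**Example 3 (Bernoulli bandits).** Let $E=\{0,1\}$, $c(x,v)=x$ and $\alpha_{xv}(1)=a_v$, where each $a_v$ ranges over $[p_0,1-p_0]$ and $p_0<1/2$. The family is affine. A function $\chi\in\mathscr X$ depends only on $v$, so (T) holds with $d_{xv}(1)=C-\chi(v)$ on the optimal arms, for a suitable constant $C$. Hence all points are regular.

Suppose that $a_*=\min_va_v$ is attained by $k$ arms. Maximize arm by arm as in Example 2. A $[0,1]$-valued variable with mean $p$ has variance at most $p(1-p)$, so the supremum over $t$ is attained on the constant control functions. The program (7) also separates over the arms. The result is

$$F(\alpha)=\frac{k-1}2\,a_*(1-a_*),\qquad G(\alpha)=\sum_{v\colon a_v>a_*}\ \max_{p_0\leqslant b\leqslant a_*}\frac{(a_v-a_*)(a_*-b)}{\mathrm{KL}(a_v\|b)},$$

where KL is the relative entropy of Bernoulli laws. By Pinsker's inequality each term of $G$ is at most $1/8$. Therefore $\max\Gamma=(|U|-1)/8$, and it is attained when all the $a_v$ equal $1/2$. The risk premium of that model is $\gamma^2/8+o(\gamma^2)$. In the local minimax sense, not knowing the model multiplies this premium by the number of arms.

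## REFERENCES

[1] R. Agrawal, D. Teneketzis and V. Anantharam, *Asymptotically efficient adaptive allocation schemes for controlled Markov chains: finite parameter space*, IEEE Trans. Automat. Control 34 (1989), pp. 1249–1259.

[2] V. Borkar and P. Varaiya, *Adaptive control of Markov chains, I: Finite parameter set*, IEEE Trans. Automat. Control 24 (1979), pp. 953–957.

[3] A. N. Burnetas and M. N. Katehakis, *Optimal adaptive policies for Markov decision processes*, Math. Oper. Res. 22 (1997), pp. 222–255.

[4] T. E. Duncan, B. Pasik-Duncan and Ł. Stettner, *Risk sensitive adaptive control of discrete time Markov processes*, Probab. Math. Statist. 21 (2001), pp. 493–512.

[5] A. Essakine and C. Vernade, *Tight sample complexity bounds for entropic best policy identification*, arXiv:2605.13717.

[6] L. Fan and P. W. Glynn, *The fragility of optimized bandit algorithms*, arXiv:2109.13595.

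[7] Y. Fei, Z. Yang, Y. Chen, Z. Wang and Q. Xie, *Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret*, Adv. Neural Inf. Process. Syst. 33 (2020).

[8] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin, *The statistical complexity of interactive decision making*, arXiv:2112.13487.

[9] T. L. Graves and T. L. Lai, *Asymptotically efficient adaptive choice of control laws in controlled Markov chains*, SIAM J. Control Optim. 35 (1997), pp. 715–743.

[10] R. A. Howard and J. E. Matheson, *Risk-sensitive Markov decision processes*, Management Sci. 18 (1972), pp. 356–369.

[11] P. R. Kumar and A. Becker, *A new family of optimal adaptive controllers for Markov chains*, IEEE Trans. Automat. Control 27 (1982), pp. 137–146.

[12] T. Lattimore and C. Szepesvári, *Exploration by optimisation in partial monitoring*, Proc. 33rd Conference on Learning Theory (2020).

[13] P. Mandl, *Estimation and control in Markov chains*, Adv. in Appl. Probab. 6 (1974), pp. 40–60.

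[14] D. Russo and B. Van Roy, *An information-theoretic analysis of Thompson sampling*, J. Mach. Learn. Res. 17 (2016), paper 68.

[15] D. Simchi-Levi, Z. Zheng and F. Zhu, *Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk*, arXiv:2304.04341.

[16] T. Zhang, *Feel-good Thompson sampling for contextual bandits and reinforcement learning*, SIAM J. Math. Data Sci. 4 (2022), pp. 834–857.
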